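# An effective boundary shift for fractional semilinear optimal control on uniformly refined meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the leading error term of piecewise linear finite elements for the integral fractional Laplacian on uniform refinements of a triangulated Lipschitz polytope. As a bilinear form on $H^r(\Omega)$, $r>\frac12-s$, the discrete solution operator agrees up to $o(h)$ with the exact solution operator of a smaller domain. Each boundary face is moved inward by a fraction $\kappa_s$ of the height of the adjacent elements, where $\kappa_s$ is explicit and depends only on $s$. For semilinear control problems with globally Lipschitz nonlinearities, we deduce a first order expansion of the optimal value and a rule that selects among global solutions. Neither requires second order conditions, and the selected solution can depend on the initial mesh. For $s>\frac12$ and under a second order condition, we also find the leading error term of the semidiscrete optimal control.

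**Key words.** optimal control, integral fractional Laplacian, finite elements, asymptotic error expansion, selection of minimizers

**AMS subject classifications.** 35R11, 49J20, 49M25, 65N15, 65N30

## 1. Introduction

This paper concerns the leading term of the discretization error in a fractional control problem. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded, connected Lipschitz polytope, and let $s\in(0,1)$ and $\alpha>0$. The problem is to minimize
$$J(u,z)=\int_\Omega L(x,u)\,dx+\frac\alpha2\int_\Omega z^2\,dx\tag{1.1}$$
over $z\in\mathbb Z_{ad}=\{z\in L^2(\Omega):\mathfrak a\le z\le\mathfrak b\}$, subject to
$$(-\Delta)^su+a(\cdot,u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\Omega^c.\tag{1.2}$$
Here $\mathfrak a<\mathfrak b$ are real numbers. The assumptions on $a$ and $L$ are in section 2.3.

Otárola [17] analyzes a semidiscrete and a fully discrete scheme for this problem. On quasi-uniform meshes his $L^2$ bounds stop at order $h$, even when the solution has more than one derivative. He also proves that subsequences of discrete global solutions converge to *some* global solution. Such solutions need not be unique; see [9, 18] for local equations. We ask: *which problem do the schemes solve to first order in $h$, and which global solution do they select?*

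For the linear equation, energy error bounds of order $h^{1/2}$ go back, up to a small loss, to [2]. The loss is removed by the regularity theory of [7]. Local estimates are given in [6, 12], and maximum norm stability up to logarithms for $s\le\frac12$ in [16]. These are upper bounds. We know of no result that identifies the leading error term on a polytope.

Our answer has analogues elsewhere. Pollution terms caused by reentrant corners are expanded in [5] for the Laplacian. Random walks see a displaced barrier, with a displacement given by a Wiener–Hopf integral [8, 20]. Selection of minimizers by the next term of an expansion is the idea of [3].

Our contributions are the following.

1. *An expansion for the linear equation.* Refine an initial mesh uniformly by a factor $h=1/N$, and let $h\ell$ be the height of the elements adjacent to $\partial\Omega$. For a right-hand side in $H^r(\Omega)$, $r>\frac12-s$, Theorem 5.2 gives
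$$\|u-u_h\|_s^2=\kappa_s\,\Gamma(1+s)^2\,h\int_{\partial\Omega}\ell\,\Big(\frac u{d^s}\Big)^2+o(h),$$
where $d$ is the distance to $\partial\Omega$ and
$$\kappa_s=\frac12+\frac1\pi\int_0^\infty\log\frac{\sigma(\xi)}{\xi^{2s}}\,\frac{d\xi}{\xi^2},\qquad \sigma(\xi)=16\sin^4\frac\xi2\,\sum_{m\in\mathbb Z}|\xi+2\pi m|^{2s-4}.\tag{1.3}$$
The polytope may be nonconvex. Theorem 5.3 shows that moving the boundary inward by $\kappa_sh\ell$ produces the same term.

2. *Selection among global solutions.* For both schemes we compute the term of order $h$ in the optimal value. Limits of discrete global solutions maximize $\int_{\partial\Omega}\ell\,(\bar u/d^s)(\bar p/d^s)$ among all global solutions, where $\bar p$ is the adjoint state (Theorem 6.3). Different initial meshes can lead to different limits (Corollary 6.4).

3. *The leading error in the control.* For $s>\frac12$ and under a second order condition, the error of the semidiscrete control, divided by $h$, converges in $L^2(\Omega)$ to the solution of a linearized optimality system (Theorem 6.5).

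We do not obtain rates for the $o(h)$ remainders.

## 2. Notation and preliminaries

The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Constants hidden in $\lesssim$ are independent of $h$.

### 2.1. Function spaces

For a function on $\mathbb R^m$, $m\in\{1,n\}$, we set
$$\hat v(\xi)=\int v\,e^{-ix\cdot\xi}dx,\qquad \|v\|_{\pm s}^2=(2\pi)^{-m}\int|\xi|^{\pm2s}|\hat v|^2d\xi.$$
Thus $\|\cdot\|_s$ is a multiple of the Gagliardo seminorm. Its inner product is denoted by $\mathcal A$. The space $\tilde H^r(\Omega)$ is the closure of $C_0^\infty(\Omega)$ in $H^r(\mathbb R^n)$. The part of the Gagliardo integral over $\Omega\times\Omega^c$ gives
$$\|v/d^s\|\lesssim\|v\|_s\qquad\forall v\in\tilde H^s(\Omega).\tag{2.1}$$

The solution operator $G:H^{-s}(\Omega)\to\tilde H^s(\Omega)$ is defined by $\mathcal A(Gf,v)=\langle f,v\rangle$. It preserves positivity and maps $L^p(\Omega)$ into $L^\infty(\Omega)$ for $p>n/2s$. We write $I_s=(\frac12-s,\frac12)$ and recall that $C_0^\infty(\Omega)$ is dense in $H^r(\Omega)$ for $r\in I_s$.

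### 2.2. Meshes

Fix a conforming simplicial mesh $\mathscr T_0$ of $\Omega$. For $h=1/N$, let $\mathscr T_h$ be its Freudenthal refinement with respect to a global numbering of the vertices [4]. That is, each element is mapped affinely to $\{1\ge x_1\ge\dots\ge x_n\ge0\}$ and cut by the hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$. For $n=2$ this is the usual subdivision into $N^2$ congruent triangles. The meshes are conforming and quasi-uniform. Let $\mathbb V_h$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$.

Each boundary face $F$ of $\mathscr T_0$ belongs to one element $K_F$. Let $\ell_F$ be the height of $K_F$ over $F$, and define $\ell$ on $\partial\Omega$ by $\ell|_F=\ell_F$. Let $\Sigma$ be the union of the relative boundaries of these faces, and $\Sigma_\rho$ its $\rho$-neighborhood. Near $F$ we use orthonormal coordinates $(x',x_n)$ with $F\subset\{x_n=0\}$ and $K_F\subset\{x_n\ge0\}$.

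Put $\phi_m(t)=(1-|t-m|)_+$ and $\delta=\delta_F=h\ell_F$. We need two properties of $\mathscr T_h$.

* **(M.1)** The functions $\phi_m(x_n/\delta)$ are affine on each element contained in $K_F$.
* **(M.2)** If $\Phi$ is the basis function of a node interior to $K_F$ at height $m\delta$, then $\int\Phi(x',x_n)\,dx'$ is a multiple of $\phi_m(x_n/\delta)$.

The first holds because the hyperplanes $x_n\in\delta\mathbb Z$ are among the cutting hyperplanes. For the second, extend the mesh of $K_F$ periodically to $\mathbb R^n$. The basis functions at height $m\delta$ are the translates of $\Phi$ by a lattice parallel to $F$. By (M.1) their sum is $\phi_m(x_n/\delta)$. Integrating over a period cell in $x'$ gives (M.2).

### 2.3. Assumptions

Subscripts $u$ denote partial derivatives. In section 6 we assume the following.

* **(A.1)** The function $a$ is $C^2$ in $u$, $a_u\ge0$, and $a$ and $a_u$ are Lipschitz on $\bar\Omega\times\mathbb R$.
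* **(A.2)** $L(x,u)=L^0(x,u)-u_d(x)u$. Here $L^0$ is continuous and $C^2$ in $u$, $L^0_u$ is Lipschitz on $\bar\Omega\times\mathbb R$, and $u_d\in L^\infty(\Omega)\cap H^r(\Omega)$ for all $r<\frac12$.

Suppose that the discrete states of admissible controls are uniformly bounded, as is assumed in [17, §6]. Then local Lipschitz continuity suffices, because $a$ and $L^0$ can be modified for large $|u|$.

## 3. Regularity estimates

We first recall two known results.

**Proposition 3.1** (Besov regularity [7]). *The operator $G$ maps $B^{1/2-s}_{2,1}(\Omega)$, and hence $H^r(\Omega)$ for $r\in I_s$, boundedly into the space of functions in $B^{s+1/2}_{2,\infty}(\mathbb R^n)$ supported in $\bar\Omega$.*

Interpolation with $G:H^{-s}(\Omega)\to\tilde H^s(\Omega)$ yields
$$\|Gf\|_{\tilde H^{s+\theta}(\Omega)}\lesssim\|f\|_{H^r(\Omega)},\qquad0\le r<\tfrac12,\quad0\le\theta<\min\{r+s,\tfrac12\}.\tag{3.1}$$

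**Proposition 3.2** (flat boundary points [1, 14, 19]). *Let $y\in\partial\Omega\setminus\Sigma$. If $f\in L^\infty(\Omega)$, then $Gf/d^s$ is Hölder continuous up to the boundary near $y$, with norm at most $C_y\|f\|_{L^\infty(\Omega)}$. If $f\in C_0^\infty(\Omega)$, then $Gf\in C^\infty(\Omega)$ and $Gf/d^s$ is $C^\infty$ up to the boundary near $y$.*

We write $\gamma u$ for the boundary value of $u/d^s$ on $\partial\Omega\setminus\Sigma$. The next lemma controls the solution near edges and corners without any knowledge of the singular exponents.

**Lemma 3.3** (edges and corners). *Let $0\le f\in C_0^\infty(\Omega)$ and $u=Gf$. With $C$ independent of $\rho>0$,*
$$\limsup_{\tau\downarrow0}\ \sum_{k=0}^2\tau^{2k-2s-1}\int_{\Sigma_\rho\cap\{\tau<d<2\tau\}}|D^ku|^2\le C\int_{\partial\Omega\cap\Sigma_{2\rho}}(\gamma u)^2.$$

*Proof.* The function $u$ is bounded, nonnegative, and $s$-harmonic in the part of $\Omega$ near $\partial\Omega$. For a ball $B(c,R)$ compactly contained in that part, the Poisson formula [15] reads
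$$u(x)=C_{n,s}\int_{|\xi-c|>R}\Big(\frac{R^2-|x-c|^2}{|\xi-c|^2-R^2}\Big)^s\frac{u(\xi)}{|x-\xi|^n}\,d\xi.$$
It implies the Harnack inequality and, by differentiation, $|D^ku|\lesssim d^{-k}u$ near $\partial\Omega$. Since $|x-\xi|\le2|c-\xi|$, it also implies
$$u(x)\ge2^{-n}\big(1-|x-c|^2/R^2\big)^s\,u(c),\qquad x\in B(c,R).\tag{3.2}$$
By a limit in $R$, (3.2) also holds for balls that touch $\partial\Omega$.

For each $F$, fix a compact set $F^0\subset F\setminus\Sigma$ of positive surface measure. Fix $R_0>0$ such that the interior balls of radius $R_0$ tangent to $F$ at points of $F^0$ lie in $K_F$.

Let $\tau$ be small, let $\tau<d(x)<2\tau$, and let $x^*\in F$ be a boundary point nearest to $x$. The homothety with center $x^*$ and ratio $\tau$ maps $K_F$ into itself. Hence each point $y\in x^*+\tau(F^0-x^*)$ is touched by a ball $B(c_y,R_0\tau)\subset\Omega$. By (3.2) and a Harnack chain, whose length is bounded because $\Omega$ is Lipschitz,
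$$\gamma u(y)\gtrsim\tau^{-s}u(c_y)\gtrsim\tau^{-s}u(x).$$
Averaging the square over $y$ gives
$$u(x)^2\lesssim\tau^{2s+1-n}\int_{\partial\Omega\cap B(x,C\tau)}(\gamma u)^2.$$
Integrate in $x$, apply Fubini's theorem, and use $|D^ku|\lesssim d^{-k}u$. ∎

## 4. An approximation problem on the half-line

Let $U(t)=t_+^s$, let $I$ be piecewise linear interpolation at the integers, and set
$$S=\operatorname{span}\{\phi_m:m\ge1\},\qquad e_0=U-IU.$$

Let $\eta$ be either $e^{-t}$ or a smooth compactly supported function equal to one near $0$. For $Z=(\eta(\epsilon\,\cdot)-1)U$ and $0<\epsilon\le1$,
$$\|Z-IZ\|_{H^1(\mathbb R)}\lesssim\|Z\|_{H^1(0,1)}+\|Z''\|_{L^2(1,\infty)}.$$
The first term is $O(\epsilon)$. Moreover $|Z''|\lesssim t^{s-2}$, and $Z''\to0$ pointwise as $\epsilon\downarrow0$. Since $e^{-t}U\in H^s(\mathbb R)$, we obtain $e_0\in H^s(\mathbb R)$ and
$$\eta(\epsilon\,\cdot)U-I\big(\eta(\epsilon\,\cdot)U\big)\to e_0\quad\text{in }H^s(\mathbb R)\text{ as }\epsilon\downarrow0.\tag{4.1}$$
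We define
$$c_s=\inf_{V\in S}\|e_0-V\|_s^2.$$

**Theorem 4.1** (value of the constant). *With $\kappa_s$ as in (1.3), $c_s=\Gamma(1+s)^2\kappa_s$.*

*Proof.* For $0<\epsilon\le1$, define
$$\langle v,w\rangle_\epsilon=\frac1{2\pi}\int(\epsilon^2+\xi^2)^s\hat v\,\overline{\hat w}\,d\xi,\qquad U_\epsilon=e^{-\epsilon t}U.$$
Let $D_\epsilon$ be the squared distance from $U_\epsilon$ to $S$ in this inner product. Since $IU_\epsilon$ lies in the $H^1$-closure of $S$, we may replace $U_\epsilon$ by $U_\epsilon-IU_\epsilon$ in the definition of $D_\epsilon$. The norms decrease to $\|\cdot\|_s$ as $\epsilon\downarrow0$, so (4.1) gives $D_\epsilon\to c_s$.

We now compute $D_\epsilon$. From $\hat U_\epsilon=\Gamma(1+s)(\epsilon+i\xi)^{-1-s}$ we get $\langle U_\epsilon,U_\epsilon\rangle_\epsilon=\Gamma(1+s)^2/(2\epsilon)$. For $V\in S$, the function $\hat V$ is analytic and $O(|\xi|^{-2})$ in the lower half-plane. The residue at $\xi=-i\epsilon$ gives
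$$\langle V,U_\epsilon\rangle_\epsilon=\frac{\Gamma(1+s)}{2\pi}\int\frac{(\epsilon+i\xi)^s\hat V}{\epsilon-i\xi}\,d\xi=\Gamma(1+s)(2\epsilon)^s\int Ve^{-\epsilon t}dt.\tag{4.2}$$

Write $V=\sum V_m\phi_m$ and $P(\zeta)=\sum V_m\zeta^{m-1}$. Then
$$\int Ve^{-\epsilon t}dt=b_\epsilon e^{-\epsilon}P(e^{-\epsilon}),\qquad\langle V,V\rangle_\epsilon=\frac1{2\pi}\int_{-\pi}^\pi|P(e^{-i\xi})|^2\sigma_\epsilon(\xi)\,d\xi,$$
where $b_\epsilon=\int\phi_0e^{-\epsilon t}dt=1+O(\epsilon^2)$ and
$$\sigma_\epsilon(\xi)=16\sin^4\frac\xi2\,\sum_{m\in\mathbb Z}\frac{(\epsilon^2+(\xi+2\pi m)^2)^s}{(\xi+2\pi m)^4}.$$
This weight is even, continuous, and positive. Szegő's extremal theorem [13, Chapter 3], with the Poisson kernel of the disk unfolded to the line, states that
$$\sup_P\frac{|P(e^{-\epsilon})|^2}{\frac1{2\pi}\int_{-\pi}^\pi|P|^2\sigma_\epsilon}=\frac1{1-e^{-2\epsilon}}\exp\Big(-\frac\epsilon\pi\int_{\mathbb R}\frac{\log\sigma_\epsilon}{\epsilon^2+\xi^2}\,d\xi\Big).$$

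Set $R_\epsilon=\sigma_\epsilon/(\epsilon^2+\xi^2)^s$. Since $\frac\epsilon\pi\int_{\mathbb R}\frac{\log(\epsilon^2+\xi^2)}{\epsilon^2+\xi^2}d\xi=2\log(2\epsilon)$, the Pythagorean theorem yields
$$D_\epsilon=\frac{\Gamma(1+s)^2}{2\epsilon}\Big[1-b_\epsilon^2\,\frac{2\epsilon}{e^{2\epsilon}-1}\exp\Big(-\frac\epsilon\pi\int_{\mathbb R}\frac{\log R_\epsilon}{\epsilon^2+\xi^2}\,d\xi\Big)\Big].$$

For $|\xi|\le1$ we have $R_\epsilon=1+O(\xi^2)$, and $R_\epsilon$ is bounded below, both uniformly in $\epsilon$. For $|\xi|\ge1$ we use $\sigma\le\sigma_\epsilon\le\sigma_1$, where $\log\sigma$ is periodic and locally integrable. By dominated convergence, the last integral tends to $\int_{\mathbb R}\xi^{-2}\log(\sigma/|\xi|^{2s})\,d\xi$. Finally, $2\epsilon/(e^{2\epsilon}-1)=1-\epsilon+O(\epsilon^2)$, and so $D_\epsilon\to\Gamma(1+s)^2\kappa_s$. ∎

Lower bounds will come from compactly supported test functions. Let
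$$\mathcal Q=\Big\{q\in C_0^\infty(\mathbb R):\int q=0,\ \int q\,\phi_m=0\ \ \forall m\ge1\Big\}.$$

**Lemma 4.2** (duality). *We have $\sqrt{c_s}=\sup_{0\ne q\in\mathcal Q}\|q\|_{-s}^{-1}\int qU$. In particular, $\kappa_s>0$.*

*Proof.* For $q\in\mathcal Q$ and $V\in S$ we have $\int qU=\int q(e_0-V)$. Hence the supremum is at most $\sqrt{c_s}$. It is positive because $U$ is not affine on $(0,1)$.

Let $\mathcal H$ be the Hilbert space of functions in $L^2_{loc}(\mathbb R)$ with finite Gagliardo seminorm $\|\cdot\|_s$, modulo constants. Each $q\in\mathcal Q$ defines a bounded functional on $\mathcal H$ of norm at least $\|q\|_{-s}$. It therefore suffices to show that every $W\in\mathcal H$ annihilated by $\mathcal Q$ lies in the closure of $S$.

On each bounded interval, such a $W$ is a linear combination of $1$ and finitely many $\phi_m$, $m\ge1$. After subtracting a constant, $W$ is piecewise linear and vanishes for $t\le0$. As in (2.1), $\int_0^\infty W^2t^{-2s}dt<\infty$.

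Let $\chi_R=\chi(\cdot/R)$, where $\chi\in C_0^\infty(-2,2)$ equals one near $0$. Then
$$\|(1-\chi_R)W\|_s^2\lesssim\iint(1-\chi_R(t'))^2\frac{|W(t)-W(t')|^2}{|t-t'|^{1+2s}}\,dt\,dt'+\int_0^\infty\frac{W^2\,dt}{(R+t)^{2s}}\to0$$
as $R\to\infty$. Since $W$ is affine between consecutive integers,
$$\|\chi_RW-I(\chi_RW)\|_{H^1(\mathbb R)}\lesssim R^{-1}\|W\|_{L^2(0,2R+1)}\lesssim R^{s-1}\to0.$$
Thus $I(\chi_RW)\in S$ converges to $W$. ∎

**Remark 4.3** (values). Formula (1.3) takes the values $1/(2\sqrt3)$ at $s=0$ and $0$ at $s=1$. Numerical quadrature gives $\kappa_{1/2}\approx0.115$.

## 5. Finite element approximation of the linear equation

### 5.1. Error estimates

Let $\pi_h$ be the $\mathcal A$-orthogonal projection onto $\mathbb V_h$, and let $G_h=\pi_hG$. Then
$$\langle f,(G-G_h)g\rangle=\mathcal A\big((G-G_h)f,(G-G_h)g\big).\tag{5.1}$$
Scott–Zhang interpolation gives
$$\|v-\pi_hv\|_s\lesssim h^{2-s}\|v\|_{H^2(\Omega)}\qquad\forall v\in\tilde H^2(\Omega).\tag{5.2}$$
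Real interpolation between $\tilde H^s(\Omega)$ and $\tilde H^2(\Omega)$, together with Proposition 3.1, yields
$$\|(G-G_h)f\|_s\lesssim h^{1/2}\|f\|_{H^r(\Omega)},\qquad r\in I_s.\tag{5.3}$$
Similarly, use (3.1) with $\theta=r$ for $f$ and with $\theta=s/2$ for $g\in L^2(\Omega)$. Then (5.1) gives
$$\|Gf\|_{H^{r+s}(\Omega)}+h^{-r-s/2}\|(G-G_h)f\|\lesssim\|f\|_{H^r(\Omega)},\qquad0\le r<\tfrac12.\tag{5.4}$$

For $w\in\tilde H^s(\Omega)\cap C^2(\Omega)$, define
$$m(w,\tau)=\sum_{k=0}^2\tau^{k-s-1/2}\|D^kw\|_{L^2(\{\tau<d<2\tau\})},\qquad[w]=\limsup_{\tau\downarrow0}m(w,\tau).$$

**Lemma 5.1** (boundary layers). *We have $\limsup_{h\downarrow0}h^{-1/2}\|w-\pi_hw\|_s\lesssim[w]$, with a constant independent of $w$.*

*Proof.* Assume $[w]<\infty$. Take a smooth partition of unity $\{\chi_j\}$ on $\Omega$, with $\chi_j$ supported in $\{2^{-j-1}<d<2^{-j+1}\}$ and $|D^k\chi_j|\lesssim2^{jk}$. Put $w_j=\chi_jw$ and $m_j=m(w,2^{-j-1})+m(w,2^{-j})$. Then
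$$\|w_j\|_s\lesssim2^{-j/2}m_j,\qquad\|w_j\|_{H^2(\Omega)}\lesssim2^{j(3/2-s)}m_j.$$
Hence $w=\sum w_j$ in $\tilde H^s(\Omega)$, and by (5.2),
$$h^{-1/2}\|w-\pi_hw\|_s\lesssim\sum_j\min\{(2^jh)^{-1/2},(2^jh)^{3/2-s}\}\,m_j.$$
The weights have a bounded sum, and each of them tends to zero with $h$. ∎

### 5.2. The leading error term

**Theorem 5.2** (error expansion). *Let $r\in I_s$, and let $\mathscr T_h$ be as in section 2.2. The map $f\mapsto\gamma Gf$ extends from $C_0^\infty(\Omega)$ to a bounded operator $H^r(\Omega)\to L^2(\partial\Omega)$, which agrees with the pointwise definition for bounded $f$. Define*
$$\mathcal B(f,g)=\kappa_s\Gamma(1+s)^2\int_{\partial\Omega}\ell\,(\gamma Gf)(\gamma Gg).$$
*Then, uniformly for $f$ and $g$ in bounded subsets of $H^r(\Omega)$,*
$$\langle f,(G-G_h)g\rangle=h\,\mathcal B(f,g)+o(h).\tag{5.5}$$

*Proof.* In Steps 1–3, let $f\in C_0^\infty(\Omega)$, $u=Gf$, and $u_h=G_hf$.

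*Step 1: lower bound.* Let $0\ne q\in\mathcal Q$. Let $\psi\ne0$ be a function on $\partial\Omega$ with $\psi_F=\psi|_F\in C_0^\infty(F\setminus\Sigma)$ for every $F$. Define on $\mathbb R^n$
$$q_h=\sum_F\delta_F^{-s}\,\psi_F(x')\,q(x_n/\delta_F).$$
The continuity of $u/d^s$ gives
$$\int q_hu=h\int qU\int_{\partial\Omega}\ell\psi\,\gamma u+o(h).$$

Since $|\xi|\ge|\xi_n|$, the term of $q_h$ belonging to $F$ has squared $\|\cdot\|_{-s}$ norm at most $\delta_F\|\psi_F\|^2_{L^2(F)}\|q\|_{-s}^2$. Different terms have supports a fixed distance apart, where the Riesz kernel $|x-y|^{2s-n}$ is smooth. As $\int q=0$, their inner products are $O(h^{4-2s})$. Therefore
$$\|q_h\|_{-s}^2\le h\|q\|_{-s}^2\int_{\partial\Omega}\ell\psi^2+o(h).$$

Let $\Phi_i\in\mathbb V_h$ be the basis function of a node $x_i$, and suppose that its support meets that of the term belonging to $F$. For small $h$, the node is interior to $K_F$. By (M.2), $\int q(x_n/\delta_F)\Phi_i\,dx=0$. We may thus replace $\psi_F(x')$ by $\psi_F(x')-\psi_F(x_i')$ in $\int q_h\Phi_i$, which gives $|\int q_h\Phi_i|\lesssim h^{n+1-s}$. Summing over the nodes and using (2.1),
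$$\Big|\int q_hu_h\Big|\lesssim h^{1-s}\|u_h\|_{L^1(\{d<Ch\})}\lesssim h^{3/2}\|u_h\|_s=o(h).$$

Insert these three estimates in $\int q_h(u-u_h)\le\|q_h\|_{-s}\|u-u_h\|_s$. Let $h\downarrow0$, and then take the supremum over $q$ and $\psi$. Lemma 4.2 yields
$$\liminf_{h\downarrow0}h^{-1}\|u-u_h\|_s^2\ge c_s\int_{\partial\Omega}\ell(\gamma u)^2.\tag{5.6}$$
Together with (5.3), this also proves
$$\|\gamma Gf\|_{L^2(\partial\Omega)}\lesssim\|f\|_{H^r(\Omega)}.\tag{5.7}$$

*Step 2: upper bound for model functions.* Let $\psi$ be as above and $Y=\eta U$, where $\eta$ is a cutoff equal to one near $0$. Set
$$w=\sum_F\psi_F(x')Y(x_n).\tag{5.8}$$
We take the support of $\eta$ so small that each term is supported in $K_F$, away from the other faces of $K_F$.

Fix $V\in S$. For $\delta=\delta_F$, let $Y_\delta$ be the sum of $\delta^sV(\cdot/\delta)$ and the piecewise linear interpolant of $Y$ on $\delta\mathbb Z$. By (4.1),
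$$Y-Y_\delta=\delta^se_\delta(\cdot/\delta),\qquad e_\delta\to e_0-V\ \text{ in }H^s(\mathbb R).$$
Hence $r_F=\psi_F(x')(Y-Y_\delta)(x_n)$ satisfies
$$\|r_F\|_s^2=\frac\delta{(2\pi)^n}\int(\delta^2|\xi'|^2+\xi_n^2)^s|\hat\psi_F(\xi')|^2|\hat e_\delta(\xi_n)|^2d\xi=\delta\,\|\psi_F\|_{L^2(F)}^2\|e_0-V\|_s^2+o(h).$$
For $F\ne F'$ the supports are separated, so $|\mathcal A(r_F,r_{F'})|\lesssim\|r_F\|\|r_{F'}\|=O(h^{1+2s})$.

It remains to approximate $\psi_FY_\delta$ in $\mathbb V_h$. By (M.1), $Y_\delta(x_n)$ is affine on each element, and $|Y_\delta'|\lesssim h^{s-1}$. Thus $|D^2(\psi_FY_\delta)|\lesssim h^{s-1}$ elementwise. The nodal interpolation error is $O(h^{1+s})$ and its gradient is $O(h^s)$, so its $\|\cdot\|_s$ norm is $O(h)$. Taking the infimum over $V$,
$$\limsup_{h\downarrow0}h^{-1}\|w-\pi_hw\|_s^2\le c_s\int_{\partial\Omega}\ell\psi^2.\tag{5.9}$$

*Step 3: upper bound for $u$.* Let $\chi$ be smooth with $0\le\chi\le1$, $\chi=0$ near $\Sigma$, and $\chi=1$ outside $\Sigma_\rho$. By Proposition 3.2 we may take $\psi=\chi\,\gamma u$ in (5.8). The same proposition gives $|D^k(\chi u-w)|\lesssim d^{1+s-k}$ for $k\le2$, so $[\chi u-w]=0$.

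Write $f=f_1-f_2$ with $0\le f_i\in C_0^\infty(\Omega)$. Lemma 3.3 gives
$$[(1-\chi)u]\le C\sum_{i=1}^2\|\gamma Gf_i\|_{L^2(\partial\Omega\cap\Sigma_{2\rho})}.$$
Here $C$ is independent of $\rho$, because each derivative of $\chi$ comes with an extra factor $\tau$. By (5.7), the right-hand side tends to zero with $\rho$.

Apply Lemma 5.1 to $u-w$ and (5.9) to $w$, and let $\rho\downarrow0$. In view of (5.6) and Theorem 4.1,
$$h^{-1}\|u-u_h\|_s^2\to\mathcal B(f,f).$$

*Step 4: general data.* The extension of $\gamma G$ exists by (5.7). By (5.1) and (5.3), the symmetric forms $h^{-1}\langle f,(G-G_h)g\rangle$ are uniformly bounded on $H^{r'}(\Omega)$ for each $r'\in I_s$. By polarization they converge to $\mathcal B$ on a dense subspace. They therefore converge uniformly on compact subsets of $H^{r'}(\Omega)$. Choosing $r'<r$ proves (5.5).

If $f\in H^r(\Omega)$ is bounded, cutting off and mollifying gives uniformly bounded $f_k\in C_0^\infty(\Omega)$ that converge to $f$ in $H^r(\Omega)$ and almost everywhere. Then $Gf_k\to Gf$ uniformly. By Proposition 3.2, $\gamma Gf_k$ converges locally uniformly on $\partial\Omega\setminus\Sigma$ to the boundary value of $Gf/d^s$. ∎

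### 5.3. The boundary shift

The form $\mathcal B$ has the structure of the fractional Hadamard formula, known for smooth domains [10, 11]. The preceding proof also yields the version we need for polytopes.

Let $\Omega_h\subset\Omega$ be open sets that contain $\{d>Ch\}$. Assume that each compact subset of $F\setminus\Sigma$ has a fixed neighborhood in which, for small $h$,
$$\Omega_h=\{x_n>\kappa_sh\ell_F\}.$$
For example, remove from $\Omega$ the layers $K_F\cap\{x_n\le\kappa_sh\ell_F\}$. Let $G_{\Omega_h}$ be the exact solution operator of $\Omega_h$.

**Theorem 5.3** (boundary shift). *Let $r\in I_s$. Uniformly for $f$ and $g$ in bounded subsets of $H^r(\Omega)$,*
$$\langle f,(G_h-G_{\Omega_h})g\rangle=o(h).$$

*Proof.* The function $G_{\Omega_h}g$ is the $\mathcal A$-orthogonal projection of $Gg$ onto $\tilde H^s(\Omega_h)$. We check that (5.5) holds with this space in place of $\mathbb V_h$.

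Cutting off $v\in\tilde H^2(\Omega)$ at a distance of order $h$ from $\partial\Omega$ and using Hardy's inequality gives (5.2). Hence (5.3) and Lemma 5.1 remain valid.

In section 4, replace $S$ by $C_0^\infty(\kappa_s,\infty)$. Replace $I$ by multiplication with a smooth function that vanishes near $(-\infty,\kappa_s]$ and equals one for large $t$. Then (4.1) still holds. Identity (4.2) holds on $C_0^\infty(0,\infty)$, whose closure contains $U_\epsilon$. Translation by $\kappa_s$ preserves the norm and multiplies (4.2) by $e^{-\epsilon\kappa_s}$. Therefore
$$D_\epsilon=\frac{\Gamma(1+s)^2}{2\epsilon}\big(1-e^{-2\epsilon\kappa_s}\big)\to\Gamma(1+s)^2\kappa_s,$$
and the constant $c_s$ is unchanged. Lemma 4.2 holds with $\mathcal Q=\{q\in C_0^\infty(-\infty,\kappa_s):\int q=0\}$, since $\chi_RW$ now already lies in the closure of $S$.

In Step 1 of the proof of Theorem 5.2, $q_h$ annihilates $\tilde H^s(\Omega_h)$ exactly. In Step 2, define $Y_\delta$ with the new operator $I$ at scale $\delta$. Then $\psi_FY_\delta\in C_0^\infty(\Omega_h)$, and no nodal interpolation is needed. Steps 3 and 4 are unchanged. ∎

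**Remark 5.4** (a universal relative error). Let $\Omega$ be convex with $0\in\Omega$, and let $\mathscr T_0$ consist of the cones from $0$ over a triangulation of $\partial\Omega$. We may take $\Omega_h=(1-\kappa_sh)\Omega$. For $f=1$, scaling and (5.1) give
$$\|u-u_h\|_s^2=(n+2s)\,\kappa_s\,h\,\|u\|_s^2+o(h),$$
whatever the shape of $\Omega$.

**Remark 5.5** (the error in $L^2$). Let $s>\frac12$, so that $0\in I_s$. Define $B$ on $L^2(\Omega)$ by $(Bf,g)=\mathcal B(f,g)$. Then
$$G_h=G-hB+o(h)\quad\text{in }\mathcal L(L^2(\Omega)).\tag{5.10}$$
Thus $h^{-1}\|u-u_h\|\to\|Bf\|$, and this limit vanishes only if $\gamma u=0$. This explains why the $L^2$ bounds of [17, §5.2] on quasi-uniform meshes stop at order $h$.

## 6. Finite element approximation of the control problem

### 6.1. The discrete schemes

For $z\in\mathbb Z_{ad}$, the state $u$ and the adjoint state $p$ are given by
$$u=Gf(z),\quad f(z)=z-a(\cdot,u),\qquad p=Gg(z),\quad g(z)=L_u(\cdot,u)-a_u(\cdot,u)p.\tag{6.1}$$
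They are bounded in $L^\infty(\Omega)$ uniformly in $z$ [17, §3.1]. Energy estimates show that they are Lipschitz functions of $z$ in $L^2(\Omega)$. The discrete functions $u_h$ and $p_h$ solve the same system with $G_h$ in place of $G$. The reduced functionals $j(z)=J(u,z)$ and $j_h(z)=J(u_h,z)$ have gradients $p+\alpha z$ and $p_h+\alpha z$.

As in [17, §7], the *semidiscrete scheme* minimizes $j_h$ over $\mathbb Z_{ad}$, and the *fully discrete scheme* minimizes it over the piecewise constant elements of $\mathbb Z_{ad}$. The continuous problem and both schemes have global solutions. Let $\Pi$ be the pointwise projection onto $[\mathfrak a,\mathfrak b]$ and $P_0$ the elementwise mean. The first order conditions of the three problems are, respectively,
$$\bar z=\Pi(-\bar p/\alpha),\qquad\bar z_h=\Pi(-\bar p_h/\alpha),\qquad\bar z_h=\Pi(-P_0\bar p_h/\alpha).\tag{6.2}$$
From now on we omit the argument $x$ of $a$ and $L$.

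**Lemma 6.1** (consistency). *Let $\rho_h=\|u-\pi_hu\|+\|p-\pi_hp\|$. Uniformly in $z\in\mathbb Z_{ad}$,*
$$\|u-u_h\|+\|p-p_h\|\lesssim\rho_h,\qquad j_h(z)=j(z)-\big(f(z),(G-G_h)g(z)\big)+O(\rho_h^2).$$

*Proof.* For $v=u_h-\pi_hu$, monotonicity gives
$$\|v\|_s^2=(a(u)-a(u_h),v)\le(a(u)-a(\pi_hu),v).$$
This bounds $e=u-u_h$. For $v=p_h-\pi_hp$,
$$\|v\|_s^2+(a_u(u_h)v,v)=\big(L_u(u_h)-L_u(u)+(a_u(u)-a_u(u_h))p+a_u(u_h)(p-\pi_hp),\,v\big),$$
which bounds $p-p_h$.

Next, $j_h(z)-j(z)=-(L_u(u),e)+O(\|e\|^2)$. The adjoint equation and the identity $\mathcal A(\pi_hp,e)=-(a(u)-a(u_h),\pi_hp)$ give
$$(L_u(u),e)=\mathcal A(p-\pi_hp,u-\pi_hu)+(a(u)-a(u_h),p-\pi_hp)+(a_u(u)e-a(u)+a(u_h),p).$$
The last two terms are $O(\rho_h^2)$, and (5.1) identifies the first. ∎

**Lemma 6.2** (uniform regularity). *Let $0\le r<\frac12$.*

1. *If $z\in\mathbb Z_{ad}$ ranges over a bounded subset of $H^r(\Omega)$, then $f(z)$ and $g(z)$ are bounded in $H^r(\Omega)$, $p$ is bounded in $H^{r+s}(\Omega)$, and $\rho_h\lesssim h^{r+s/2}$.*
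2. *The controls that satisfy one of the conditions (6.2) are bounded in $H^r(\Omega)$, uniformly in $h$.*

*Proof.* For $0\le r'<1$, products and Lipschitz compositions preserve boundedness in $H^{r'}(\Omega)\cap L^\infty(\Omega)$. Hence, if $u$ and $p$ are bounded in $H^{r'}(\Omega)$ with $r'\le r$, so are $f(z)$ and $g(z)$. By (5.4), $u$ and $p$ are then bounded in $H^{r'+s}(\Omega)$. Starting from $r'=0$, finitely many steps and (5.4) prove part 1.

Part 2 is clear for $r=0$. Assume it for some $r$, and let $0\le r'\le r+s/2$ with $r'<\frac12$. Continuous controls are bounded in $H^{r'}(\Omega)$ by part 1 and (6.2).

For discrete controls we use the estimate
$$\|y_h\|_{H^{r'}(\Omega)}\lesssim\|y\|_{H^{r'}(\Omega)}+h^{-r'}\|y-y_h\|,\tag{6.3}$$
valid for possibly discontinuous piecewise linear $y_h$. It follows by subtracting the Clément interpolant of $y$ and applying the inverse inequality. Let $y$ be the exact adjoint state of $\bar z_h$, and let $y_h=\bar p_h$ or $y_h=P_0\bar p_h$. By part 1 and Lemma 6.1, the right-hand side of (6.3) is bounded. Now (6.2) gives part 2 for $r'$, and we iterate. ∎

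### 6.2. Optimal values and selection

Let $\mathcal Z$ be the set of global solutions of (1.1)–(1.2). For $z\in\mathbb Z_{ad}\cap H^r(\Omega)$ with $0\le r\in I_s$, define
$$\Lambda(z)=\mathcal B(f(z),g(z))=\kappa_s\Gamma(1+s)^2\int_{\partial\Omega}\ell\,(\gamma u)(\gamma p).$$

**Theorem 6.3** (selection). *Assume (A.1)–(A.2), and let $\mathscr T_h$ be as in section 2.2. Let $\bar z_h$ be global solutions of either scheme. Then*
$$j_h(\bar z_h)=\min_{\mathbb Z_{ad}}j-h\max_{\mathcal Z}\Lambda+o(h).$$
*The sequence $\{\bar z_h\}$ is relatively compact in $L^2(\Omega)$, and each of its limit points maximizes $\Lambda$ over $\mathcal Z$. If the maximizer is unique, the whole sequence converges to it.*

*Proof.* Fix $r<\frac12$ with $r+s/2>\frac12$. Lemmas 6.1 and 6.2 and Theorem 5.2 give
$$j_h(z)=j(z)-h\Lambda(z)+o(h),\tag{6.4}$$
uniformly on subsets of $\mathbb Z_{ad}$ that are bounded in $H^r(\Omega)$. On such sets $\Lambda$ is bounded. It is also continuous for $L^2$ convergence, because $f(z)$ and $g(z)$ then converge in $H^{r'}(\Omega)$ for all $r'<r$. By Lemma 6.2, $\{\bar z_h\}$ and $\mathcal Z$ are such sets. In particular, the first is relatively compact in $L^2(\Omega)$ and the second is compact.

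Let $\bar z$ maximize $\Lambda$ over $\mathcal Z$. Take the competitor $z_h=\bar z$ for the semidiscrete scheme and $z_h=P_0\bar z$ for the fully discrete one. By (6.3), $z_h$ is bounded in $H^r(\Omega)$. By Lemma 6.2 and (6.2), $\bar p,\bar z\in H^\beta(\Omega)$ for some $\beta\in(\frac12,1)$. The orthogonality of $P_0$ then gives
$$j(z_h)-j(\bar z)=(\bar p+\alpha\bar z,z_h-\bar z)+O(\|z_h-\bar z\|^2)=O(h^{2\beta})=o(h).$$

Apply (6.4) to both sides of $j_h(\bar z_h)\le j_h(z_h)$. We obtain
$$0\le j(\bar z_h)-j(\bar z)\le h\big(\Lambda(\bar z_h)-\Lambda(\bar z)\big)+o(h).$$
Thus every limit point lies in $\mathcal Z$, and $\liminf\Lambda(\bar z_h)\ge\Lambda(\bar z)$. It follows that every limit point is a maximizer, that $\Lambda(\bar z_h)\to\Lambda(\bar z)$, and that $j(\bar z_h)=j(\bar z)+o(h)$. Inserting this in (6.4) proves the expansion. ∎

**Corollary 6.4** (dependence on the initial mesh). *Let $s\in(0,1)$, and let two initial meshes of $\Omega$ have height functions $\ell_1$ and $\ell_2$ that are not proportional. There are data satisfying (A.1)–(A.2) for which the discrete global solutions converge on each of the two mesh sequences, but to different optimal controls.*

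*Proof.* Let $\lambda$ be the first eigenvalue of $G^{-1}$. It is simple and has a positive bounded eigenfunction $\varphi$. Comparison with $Gf$ for a nonzero $f\in C_0^\infty(\Omega)$ with $0\le f\le\lambda\varphi$, followed by (3.2), shows that $\gamma\varphi>0$ almost everywhere.

Let $y=\psi(x')Y(x_n)$ be a single term of (5.8), so that $\gamma y=\psi$. By the transmission property [14], $f_0=(-\Delta)^sy$ is smooth on $\bar\Omega$. Since $\ell_1$ and $\ell_2$ are not proportional, we can choose $\psi$ so that the numbers
$$\tau_i=-\frac{\int_{\partial\Omega}\ell_i\,\psi\,\gamma\varphi}{2\int_{\partial\Omega}\ell_i\,(\gamma\varphi)^2},\qquad i=1,2,$$
are different.

Take $a=0$ and $L=-\frac12\alpha\lambda^2u^2-\alpha(f_0-\lambda y)u$. Then $j$ is a convex quadratic functional with gradient
$$\alpha(1-\lambda G)\big[(1+\lambda G)z-y\big].$$
Its minimizers over $L^2(\Omega)$ are $z_\tau=z_0+\tau\varphi$, $\tau\in\mathbb R$, where $z_0=(G^{-1}+\lambda)^{-1}f_0$ is bounded and satisfies $(1+\lambda G)z_0=y$.

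Choose $\mathfrak a$ and $\mathfrak b$ so that $z_{\tau_1}$ and $z_{\tau_2}$ are admissible. Then $\mathcal Z$ consists of the admissible $z_\tau$. For these controls $p=-\alpha z_\tau$ and $\lambda u=\lambda Gz_0+\tau\varphi$. On the $i$th mesh sequence, therefore,
$$\Lambda(z_\tau)=\text{const}-\frac{\alpha c_s}\lambda\int_{\partial\Omega}\ell_i\big[\tau^2(\gamma\varphi)^2+\tau\,\psi\,\gamma\varphi\big].$$
The unique maximizer is $\tau=\tau_i$, and Theorem 6.3 applies. ∎

### 6.3. The leading error in the control

Let $\bar z$ satisfy the first condition in (6.2). The critical cone $C_{\bar z}$ consists of the functions $v\in L^2(\Omega)$ with $v\ge0$ where $\bar z=\mathfrak a$, $v\le0$ where $\bar z=\mathfrak b$, and $v=0$ where $\bar p+\alpha\bar z\ne0$. Let $P_C$ be the $L^2$ projection onto $C_{\bar z}$. With $B$ as in (5.10), consider the system
$$\begin{aligned}\dot u&=G\big(\dot z-a_u(\bar u)\dot u\big)-\mu Bf(\bar z),\\ \dot p&=G\big([L_{uu}(\bar u)-a_{uu}(\bar u)\bar p]\dot u-a_u(\bar u)\dot p\big)-\mu Bg(\bar z),\\ \dot z&=P_C(-\dot p/\alpha).\end{aligned}\tag{6.5}$$
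For $\mu=0$, the first two equations are the linearized state and adjoint equations. They imply $j''(\bar z)\dot z^2=(\dot p+\alpha\dot z,\dot z)$.

**Theorem 6.5** (error expansion for the control). *Let $s>\frac12$, assume (A.1)–(A.2), and let $\mathscr T_h$ be as in section 2.2. Suppose that $j''(\bar z)v^2>0$ for all nonzero $v\in C_{\bar z}$. Let $\bar z_h$ be local solutions of the semidiscrete scheme with $\bar z_h\to\bar z$ in $L^2(\Omega)$. Then*
$$h^{-1}(\bar u_h-\bar u,\ \bar p_h-\bar p,\ \bar z_h-\bar z)$$
*is relatively compact in $L^2(\Omega)^3$, and each limit point solves (6.5) with $\mu=1$. If $j''(\bar z)v^2>0$ for all nonzero $v\in C_{\bar z}-C_{\bar z}$, that solution is unique and the whole sequence converges.*

*Proof.* Put $\varepsilon_h=h+\|\bar z_h-\bar z\|$, and let $(\dot u_h,\dot p_h,\dot z_h)$ be the three differences divided by $\varepsilon_h$. By (5.10), $\rho_h\lesssim h$. Lemma 6.1 then shows that these quotients are bounded in $L^2(\Omega)$.

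With $f_h=\bar z_h-a(\bar u_h)$, (5.10) gives
$$\dot u_h=G\,\frac{f_h-f(\bar z)}{\varepsilon_h}-\frac h{\varepsilon_h}\big(Bf(\bar z)+o(1)\big).$$
The same identity holds for $\dot p_h$ with $g(\bar z)$ and $g_h=L_u(\bar u_h)-a_u(\bar u_h)\bar p_h$, where
$$g_h-g(\bar z)=L_u(\bar u_h)-L_u(\bar u)-a_u(\bar u_h)(\bar p_h-\bar p)-(a_u(\bar u_h)-a_u(\bar u))\bar p.$$
The arguments of $G$ are bounded in $L^2(\Omega)$, and $G$ is compact. Hence every subsequence has a further subsequence along which $h/\varepsilon_h\to\mu\in[0,1]$ and $\dot u_h$, $\dot p_h$ converge strongly.

The functions $a$, $a_u$, $L_u$, and $\Pi$ are Lipschitz and directionally differentiable in their real argument. Their difference quotients therefore converge in $L^2(\Omega)$ by dominated convergence. The directional derivative of $\Pi$ at $-\bar p/\alpha$ is $P_C$. Thus $\dot z_h$ also converges strongly, and the limit solves (6.5).

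If $\mu=0$, then $\|\dot z\|=1$ and $\dot z\in C_{\bar z}$. Since $P_C$ projects onto a cone, $j''(\bar z)\dot z^2=(\dot p+\alpha\dot z,\dot z)=0$, which contradicts the hypothesis. Hence every limit $\mu$ is positive. Division by $\mu$ proves the first assertion.

Finally, let $v$ and $\tilde p$ be the differences of the components $\dot z$ and $\dot p$ of two solutions of (6.5). The projection property gives $j''(\bar z)v^2=(\tilde p+\alpha v,v)\le0$. As $v\in C_{\bar z}-C_{\bar z}$, the stronger hypothesis forces $v=0$. The other two components then coincide as well. ∎

**Remark 6.6** (the leading term is present). Let $a=0$ and $L=\frac12u^2-\varphi u$, with $\lambda$ and $\varphi$ as in the proof of Corollary 6.4, and let the control bounds be inactive. Then $\bar z=c\varphi$ with $c>0$, and (6.5) gives
$$(\alpha+\lambda^{-2})(\dot z,\varphi)=c\,(\lambda^{-1}-\alpha\lambda)\,\mathcal B(\varphi,\varphi).$$
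If $s>\frac12$ and $\alpha\lambda^2\ne1$, then $h^{-1}\|\bar z_h-\bar z\|$ has a positive limit.
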